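# On the Sum Capacity of the Discrete Memoryless Interference Channel with Mixed Interference: Synchronization Gains a Factor of up to 9/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum capacity formula of Zhu and Chen for the two-user discrete memoryless interference channel with mixed interference is shown to be incorrect, and the factor by which it can be exceeded is determined. The sum capacity is at most 9/5 times the formula, and a family of deterministic channels approaches this ratio. For the $k$-letter extension of the formula, $k\ge2$, the sharp factor is $2k/(2k-1)$. The formula can fail even when all four alphabets are binary. It is, however, the exact sum capacity when the offset between the two users' frames is arbitrary, unknown to the transmitters and known to the receivers. Hence 9/5 is also the supremum of the gain from frame synchronization on this class. Finally, a Fourier condition on the sets of possible offsets is shown to be necessary and sufficient for the formula to hold on every channel of the class.

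## I. Introduction

In an interference channel (IC), two transmitters share a medium and each has a message for its own receiver. Exact capacity results require assumptions on the strength of the cross links. The capacity region is known under strong interference [3], [4]. For the Gaussian IC, the sum capacity is also known under one-sided weak interference [5] and under mixed interference [6], where one cross link is weak and the other is strong.

Zhu and Chen [1], [2] formulated the last two regimes for the discrete memoryless IC (DMIC). For mixed interference, Theorem 3 of both papers states that the sum capacity is

$$F_1=\max_{p(x_1)p(x_2)}\Big\{I(X_2;Y_2|X_1)+\min\{I(X_1;Y_1),\,I(X_1;Y_2)\}\Big\}.\tag{1}$$

Their converse bounds the sum rate by each of two averages over the block. To reach (1), one needs a single product distribution that does as well as the smaller average in both expressions. In [1] the two averages are maximized separately. In [2, eq. (42)] the minimum of two sums is replaced by the sum of the minima, which can be smaller. Their theorem on one-sided weak interference is not affected.

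Keeping a time-sharing variable inside the minimum repairs the argument. We claim no novelty for the repaired expression; see also Farsani's treatment of discrete mixed interference [7]. Coded time sharing goes back to Han and Kobayashi [3], and Chang [8] discusses how it differs from ordinary time sharing on ICs. It is also known that coding jointly across the states of an IC can outperform coding separately [9], [10], and our construction uses this idea. These facts do not decide whether (1) is false, because transmitters that randomize independently can partly imitate a common schedule.

This paper determines exactly how good that imitation is in the worst case. If $\mathcal C_{sum}$ is the sum capacity and $F_k$ is the normalized $k$-letter extension of (1), then over all DMICs with mixed interference and positive sum capacity,

$$\sup\frac{\mathcal C_{sum}}{F_1}=\frac95,\qquad \sup\frac{\mathcal C_{sum}}{F_k}=\frac{2k}{2k-1}\quad(k\ge2).$$

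We also show that $F_k$ is itself a sum capacity, for the setting in which the transmitters know their frame offset only modulo $k$ and the receivers know it exactly. Frame asynchronism is classical for the discrete multiple access channel. Offsets that are short compared with the frame cost nothing [11]. Arbitrary offsets remove only the convex hull operation [12], [13], so they leave the sum capacity unchanged. Farkas and Kói [14] treat general sets of offsets, including even offsets, and we adapt their model. In contrast to multiple access, a DMIC with mixed interference can lose nearly 4/9 of its sum capacity to asynchronism, and it never loses more.

Section II gives the model and the basic information inequalities. Section III derives the sum capacity with and without synchronization. Section IV proves the sharp ratios and gives two explicit counterexamples to (1). Section V characterizes the sets of offsets under which (1) is valid, and Section VI concludes.

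## II. Preliminaries

### A. Channel Model and Frame Offsets

A DMIC has finite alphabets and transition probability $p(y_1y_2|x_1x_2)$. Logarithms are to base 2, $h_2$ is the binary entropy function, and $\bar u=1-u$ for $u\in[0,1]$.

**Definition 1** ([1]). A DMIC has *mixed interference* if

$$p(y_1y_2|x_1x_2)=p(y_2|x_1x_2)\,p(y_1|x_1y_2),\tag{2}$$

that is, $X_2-(X_1,Y_2)-Y_1$ is a Markov chain, and if

$$I(X_1;Y_1|X_2)\le I(X_1;Y_2|X_2)\tag{3}$$

for every product input distribution.

Sender $j$ has a codebook of length $n$ and rate $R_j$, and transmits independent uniform messages in consecutive frames. The frames of sender 1 begin at the times congruent to $0$ modulo $n$. Those of sender 2 begin at the times congruent to an *offset* $d\in\mathbb Z_n$.

The receivers know $d$, but the codebooks cannot depend on it. Each receiver decodes each of its messages from its outputs within a bounded distance of the corresponding frame. This bound may depend on the code.

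**Definition 2.** An *offset system* $\mathcal D$ specifies a nonempty set $D_n\subseteq\mathbb Z_n$ for each $n$ in an infinite set of admissible lengths. A rate pair is *achievable* under $\mathcal D$ if there are codes, one for each admissible $n$, whose average probability of error per message tends to zero uniformly over frames and over $d\in D_n$. The supremum of achievable $R_1+R_2$ is denoted by $\mathcal C(\mathcal D)$.

The choice $D_n=\{0\}$ gives the usual sum capacity $\mathcal C_{sum}$. We write $\mathcal D_k$ for the system in which $k$ divides $n$ and $D_n=\{0,k,\dots,n-k\}$. Thus $\mathcal D_1$ is total frame asynchronism.

### B. Existing Results

For a joint input distribution $P$, not necessarily a product, let

$$A(P)=I(X_1X_2;Y_2),\qquad B(P)=I(X_1;Y_1)+I(X_2;Y_2|X_1).$$

These are the two expressions in the converse of [1]. Define

$$F_k=\max_{P_1,\dots,P_k}\ \min\Big\{\frac1k\sum_{i=1}^kA(P_i),\ \frac1k\sum_{i=1}^kB(P_i)\Big\},\tag{4}$$

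where each $P_i$ is a product distribution. For $k=1$ this is (1).

We use the following lemma of Costa and El Gamal [4]. If (3) holds for all product distributions, then for every $N$ and all independent $X_1^N,X_2^N$,

$$I(X_1^N;Y_1^N|X_2^N)\le I(X_1^N;Y_2^N|X_2^N).\tag{5}$$

### C. Useful Properties of the Two Bounds

Part (iii) below is the valid part of the converse in [1]. We include a short proof.

**Lemma 1.** *For a DMIC with mixed interference:*

*(i) $A$ and $B$ are continuous, nonnegative and concave on the set of all joint input distributions.*

*(ii) $B(P)\le2A(P)$ for every product distribution $P$.*

*(iii) Let $X_1^N,X_2^N$ be independent, let $P_t$ be the distribution of $(X_{1t},X_{2t})$, and put $J=I(X_1^N;Y_1^N)+I(X_2^N;Y_2^N)$. Then*

$$J\le I(X_1^NX_2^N;Y_2^N)\le\sum_{t=1}^NA(P_t),\tag{6}$$

$$J\le I(X_1^N;Y_1^N)+I(X_2^N;Y_2^N|X_1^N)\le\sum_{t=1}^NB(P_t).\tag{7}$$

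*Proof.* In (i), only the concavity of $B$ needs an argument. By (2), $I(X_2;Y_2|X_1)=I(X_2;Y_1Y_2|X_1)$, and so

$$B(P)=H(Y_1)+H(Y_2|X_1Y_1)-H(Y_1Y_2|X_1X_2).\tag{8}$$

The first two terms are concave in $P$ and the last is linear.

For (ii), independence and (3) give

$$I(X_1;Y_1)\le I(X_1;Y_1|X_2)\le I(X_1;Y_2|X_2)\le A(P).$$

The chain rule gives $I(X_2;Y_2|X_1)\le A(P)$ as well.

For (iii), independence and (5) give $I(X_1^N;Y_1^N)\le I(X_1^N;Y_2^N|X_2^N)$. This proves the first inequality of (6), and the second holds because the channel is memoryless. The first inequality of (7) follows from independence. For the second, apply (8) to the $N$-fold channel, which also satisfies (2). The first two terms of (8) are subadditive and the last is additive. ∎

The right-hand inequalities in (6) and (7) are equalities when the letters are independent. Therefore $kF_k$ is precisely formula (1) evaluated on the $k$-fold channel.

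## III. The Sum Capacity with and without Synchronization

### A. Schedules

A *schedule* of length $n$ consists of distributions $\alpha_t$ on $\mathcal X_1$ and $\beta_t$ on $\mathcal X_2$, for $t\in\mathbb Z_n$. For a function $\Phi$ of the input distribution, write

$$\langle\Phi\rangle_d=\frac1n\sum_{t\in\mathbb Z_n}\Phi(\alpha_t\times\beta_{t-d}).$$

The next lemma follows the standard arguments for asynchronous multiple access [12]–[14].

**Lemma 2.** *Fix a DMIC with mixed interference and an offset system $\mathcal D$.*

*(i) Let $r_1,r_2\ge0$. Suppose there are schedules such that, uniformly over $d\in D_n$,*

$$\min\{\langle I(X_1;Y_1)\rangle_d,\langle I(X_1;Y_2)\rangle_d\}\ge r_1-o(1),\qquad \langle I(X_2;Y_2|X_1)\rangle_d\ge r_2-o(1).$$

*Then $\mathcal C(\mathcal D)\ge r_1+r_2$.*

*(ii) If $(R_1,R_2)$ is achievable, there are schedules and $\epsilon_n\to0$ such that*

$$R_1+R_2-\epsilon_n\le\min\{\langle A\rangle_d,\langle B\rangle_d\}\quad\text{for all }d\in D_n.$$

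*Proof.* For (i), fix $\delta>0$ and let $R_j=\max\{0,r_j-2\delta\}$. A message of rate zero needs no decoding. Draw all codeword symbols independently, using $\alpha_t$ in position $t$ for sender 1 and $\beta_t$ for sender 2. Any $n$ consecutive channel uses involve each codeword position of each sender once. Over the ensemble, their input pairs are therefore independent, with distributions $\alpha_t\times\beta_{t-d}$.

Both receivers decode each frame of sender 1 by looking for a unique codeword whose information density exceeds $n(r_1-\delta)$. Receiver 2 then decodes each of its own frames with threshold $n(r_2-\delta)$. Here it uses the information density conditioned on the symbols of sender 1, which come from at most two decoded frames. It suffices to bound the error of this second step with the true symbols of sender 1 supplied.

A wrong codeword of sender $j$ passes its test with probability at most $2^{-n(r_j-\delta)}$. On fixed finite alphabets, single-letter information densities have uniformly bounded fourth moments, because $u\log^4u$ is bounded on $(0,1]$. The correct codeword thus fails with probability $O(n^{-2})$. The expected error, summed over the at most $n$ offsets, is $O(1/n)$. Hence one pair of codebooks serves all offsets.

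For (ii), take a code with error probability $\lambda_n$. Let $\alpha_t,\beta_t$ be the distributions of the $t$-th symbols of uniformly chosen codewords. Fix $d$ and consider $N=Ln$ consecutive channel uses. As $L\to\infty$, each sender has $L-O(1)$ frames whose decoding windows lie in this interval. Independence of the messages and Fano's inequality give

$$(L-O(1))\big(n(1-\lambda_n)R_j-1\big)\le I(X_j^N;Y_j^N),\qquad j=1,2.$$

Add these inequalities, apply Lemma 1(iii), divide by $Ln$ and let $L\to\infty$. The claim follows with $\epsilon_n=\lambda_n(R_1+R_2)+2/n$. ∎

### B. Sum Capacity

**Theorem 1.** *For every DMIC with mixed interference and every $k\ge1$,*

$$\mathcal C(\mathcal D_k)=F_k.$$

*In particular, (1) is the totally asynchronous sum capacity. With synchronized frames,*

$$\mathcal C_{sum}=\max\ \min\big\{\bar\theta A(P')+\theta A(P''),\ \bar\theta B(P')+\theta B(P'')\big\},\tag{9}$$

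*where the maximum is over $\theta\in[0,1]$ and product distributions $P',P''$.*

*Proof.* To achieve $F_k$, repeat the maximizers in (4) with period $k$. Offsets divisible by $k$ leave this schedule unchanged, so Lemma 2(i) applies.

For the converse, take the schedule of Lemma 2(ii). Let $\alpha^{(i)}$ and $\beta^{(i)}$ be the averages of $\alpha_t$ and $\beta_t$ over $t\equiv i\pmod k$. For both $\Phi=A$ and $\Phi=B$,

$$\begin{aligned}
R_1+R_2-\epsilon_n&\overset{(a)}{\le}\frac kn\sum_{d\in D_n}\langle\Phi\rangle_d\\
&\overset{(b)}{=}\frac1k\sum_{i=1}^k\frac{k^2}{n^2}\sum_{t\equiv t'\equiv i\ (\mathrm{mod}\ k)}\Phi(\alpha_t\times\beta_{t'})\\
&\overset{(c)}{\le}\frac1k\sum_{i=1}^k\Phi(\alpha^{(i)}\times\beta^{(i)}),
\end{aligned}$$

where $(a)$ averages Lemma 2(ii) over the offsets, $(b)$ substitutes $t'=t-d$, and $(c)$ is Lemma 1(i). The same $k$ product distributions appear for $A$ and for $B$. Hence $R_1+R_2\le F_k$.

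Now let $D_n=\{0\}$. A schedule with two pieces achieves (9). By Lemma 2(ii), $\mathcal C_{sum}$ is at most the maximum of the smaller coordinate over the convex hull of the compact planar set $\{(A(P),B(P)):P\text{ product}\}$. A maximizer lies on a supporting line of this hull. It is therefore a convex combination of two points of the set, which proves (9). ∎

*Remark 1:* The term $I(X_1;Y_1)$ alone is convex in the distribution of $X_2$. Step $(c)$ is valid because the Markov condition (2) makes the whole of $B$ concave.

## IV. The Largest Gain from Synchronization

**Theorem 2.** *Let $\rho_1=9/5$, and let $\rho_k=2k/(2k-1)$ for $k\ge2$. Every DMIC with mixed interference satisfies*

$$F_k\le\mathcal C_{sum}\le\rho_kF_k.$$

*For each $k$, there is a sequence of deterministic DMICs with mixed interference along which $\mathcal C_{sum}/F_k\to\rho_k$ and $\mathcal C_{sum}-F_k\to\infty$.*

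The inequality $F_k\le\mathcal C_{sum}$ follows from Theorem 1. We prove the other two assertions in turn.

### A. Upper Bound

*Proof of $\mathcal C_{sum}\le\rho_kF_k$.* Let $\theta$, $P'=\alpha'\times\beta'$ and $P''=\alpha''\times\beta''$ attain (9). For $u\in[0,1]$, consider the product distribution

$$P_u=(\bar u\alpha'+u\alpha'')\times(\bar u\beta'+u\beta'').$$

It is a mixture of four distributions. By concavity and nonnegativity,

$$\Phi(P_u)\ge\bar u^2\Phi(P')+u^2\Phi(P''),\qquad\Phi\in\{A,B\}.\tag{10}$$

Put $s=u^2+\bar u^2\ge1/2$. For $j\in\{0,\dots,k-1\}$, the ratio $(j+u^2)/(k-1+s)$ moves continuously from $j/k$ to $(j+1)/k$ as $u$ goes from 0 to 1. Choose $j$ and $u$ so that it equals $\theta$.

In (4), use $j$ copies of $P''$, $k-1-j$ copies of $P'$, and one copy of $P_u$. By (10), for $\Phi\in\{A,B\}$, the sum of $\Phi$ over these $k$ letters is at least

$$(k-1-j+\bar u^2)\Phi(P')+(j+u^2)\Phi(P'')=(k-1+s)\big(\bar\theta\Phi(P')+\theta\Phi(P'')\big).$$

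Consequently,

$$kF_k\ge(k-1+s)\,\mathcal C_{sum}\ge\big(k-\tfrac12\big)\mathcal C_{sum}.\tag{11}$$

This proves the bound for $k\ge2$.

For $k=1$ we have $u^2=s\theta$ and $\bar u^2=s\bar\theta$, so $1/s=(\sqrt\theta+\sqrt{\bar\theta})^2$. The first inequality in (11) becomes

$$\mathcal C_{sum}\le\Big(1+2\sqrt{\theta\bar\theta}\Big)F_1.\tag{12}$$

We may assume $\mathcal C_{sum}>F_1$. At each of $P'$ and $P''$, at least one of $A,B$ is at most $F_1$. By (9), it cannot be the same function at both. Since (12) is symmetric in $\theta$ and $\bar\theta$, we may relabel so that $A(P')\le F_1$ and $B(P'')\le F_1$. Lemma 1(ii) gives $B(P')\le2F_1$, and hence

$$\mathcal C_{sum}\le\bar\theta B(P')+\theta B(P'')\le(2-\theta)F_1.\tag{13}$$

Use (12) if $\theta\le1/5$ and (13) if $\theta\ge1/5$. In either case $\mathcal C_{sum}\le\frac95F_1$. ∎

### B. Channels That Approach the Bound

Fix positive integers $\ell,m$ and $b\in\{0,1\}$. The channel $W(\ell,m,b)$ has inputs

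$$X_1=(S_1,U_1,\dots,U_m),\qquad X_2=(S_2,V),$$

where $S_1,S_2$ are *mode bits* and $U_1,\dots,U_m,V$ are words of $\ell$ bits. Its outputs are $Y_j=(S_1,S_2,Z_j)$, with $Z_j$ given in Table I.

**Table I.** The channel $W(\ell,m,b)$.

| Modes | $Z_1$ | $Z_2$ |
|---|---|---|
| $S_1=S_2=0$ | $U_1$ | $U_1\oplus V$ |
| $S_1=S_2=1$ | $U_1$ if $b=1$; $0$ if $b=0$ | $(U_1,\dots,U_m)$ |
| $S_1\ne S_2$ | $0$ | $0$ |

The output $Y_1$ is a function of $(X_1,Y_2)$, which gives (2). It is also a function of $(X_2,Y_2)$, which gives (3). Thus the channel has mixed interference.

Let $q_0=\Pr\{S_1=S_2=0\}$ and $q_1=\Pr\{S_1=S_2=1\}$. The channel is deterministic, so $A=H(Y_2)$ and, by (8), $B=H(Y_1)+H(Y_2|X_1Y_1)$. The modes carry at most two bits. Therefore every input distribution satisfies

$$A\le\ell(q_0+mq_1)+2,\qquad B\le\ell(2q_0+bq_1)+2.\tag{14}$$

For a product distribution, the Cauchy–Schwarz inequality also gives

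$$\sqrt{q_0}+\sqrt{q_1}\le1.\tag{15}$$

In the other direction, let the modes and words be mutually independent, with uniform words. Conditioning on the modes gives

$$I(X_1;Y_1)\ge\ell(q_0+bq_1),\qquad I(X_1;Y_2)\ge\ell mq_1,\qquad I(X_2;Y_2|X_1)\ge\ell q_0.\tag{16}$$

*Proof of sharpness in Theorem 2.* Synchronized senders can both use mode 1 for a fraction $1/(m+1-b)$ of the time, and both use mode 0 otherwise. By (16) and Lemma 2(i),

$$\mathcal C_{sum}\ge\frac{2m-b}{m+1-b}\,\ell.\tag{17}$$

For $k=1$, take $W(\ell,5,1)$, so that $\mathcal C_{sum}\ge9\ell/5$. For a product distribution put $v=\sqrt{q_1}$. By (15),

$$q_0+5q_1\le1+2v(3v-1),\qquad 2q_0+q_1\le1-(1-v)(3v-1).$$

The first bound is at most 1 when $v\le1/3$, and the second is at most 1 when $v\ge1/3$. It follows from (14) that

$$F_1\le\ell+2.\tag{18}$$

For $k\ge2$, take $W(\ell,4k-3,0)$, so that $\mathcal C_{sum}\ge\frac{4k-3}{2k-1}\ell$. Consider $k$ product distributions with mode probabilities $q_{0i},q_{1i}$, and put $z=\sum_i(1-q_{0i})$.

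If $z\ge3/4$, then $\sum_i2q_{0i}\le2k-\frac32$. If $z<3/4$, then every $q_{0i}$ exceeds $1/4$, and (15) gives

$$q_{1i}\le(1-q_{0i})\frac{1-\sqrt{q_{0i}}}{1+\sqrt{q_{0i}}}\le\frac{1-q_{0i}}3.$$

Since $m=4k-3>3$, in this case

$$\sum_i(q_{0i}+mq_{1i})\le k+\Big(\frac m3-1\Big)z\le2k-\frac32.$$

In both cases (14) bounds the minimum in (4), and we obtain

$$F_k\le\frac{4k-3}{2k}\,\ell+2.$$

For each $k\ge1$, letting $\ell\to\infty$ completes the proof. ∎

*Remark 2:* The converse in [1] does establish the bound $\mathcal C_{sum}\le G:=\min\{\max A,\max B\}$, with both maxima over product distributions. The sharp comparison for this bound is $G\le\frac32\mathcal C_{sum}$. Indeed, let $P'$ maximize $B$, let $P''$ maximize $A$, and take $\theta=1/3$. By Lemma 1(ii), both averages in (9) are at least $2G/3$. Conversely, on $W(\ell,2,0)$, (16) gives $G\ge2\ell$, while (14) gives $\mathcal C_{sum}\le\max(\frac23A+\frac13B)\le\frac43\ell+2$.

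### C. Examples

**Example 1.** On $W(3,5,1)$, a zero-error code of length five already exceeds (1). In the first four slots both senders use mode 0, with words $u_1,\dots,u_4$ and $v_1,\dots,v_4$. In the fifth slot both use mode 1, and sender 1 transmits $(u_5,u_1,u_2,u_3,u_4)$.

Receiver 1 observes $u_1,\dots,u_5$. Receiver 2 uses the fifth slot to cancel the interference in the first four. The sum rate is $27/5=5.4$ bits, whereas $F_1\le5$ by (18).

The failure of (1) does not depend on large alphabets, or on any interference at receiver 1.

**Example 2.** Let all four alphabets be binary. The output $Y_1$ depends only on $X_1$, with

$$\Pr\{Y_1=1|X_1=0\}=2^{-12},\qquad\Pr\{Y_1=1|X_1=1\}=\tfrac14.$$

Let $Y_2=X_1\oplus X_2\oplus E$. Given the inputs, $E$ is independent of $Y_1$ and equals 1 with probability $\delta_{x_1x_2}\le1/2$, where

$$h_2(\delta_{x_1x_2})=\epsilon\,(x_1/2+x_2).$$

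We show that for all sufficiently small $\epsilon>0$, this channel has mixed interference and $\mathcal C_{sum}>F_1$.

Condition (2) is immediate. For fixed $x_2$, let $T_j$ be the transition matrix from $X_1$ to $Y_j$. As $\epsilon\to0$, $T_2$ tends to a permutation matrix. Thus $T_2^{-1}T_1$ has unit row sums and, for small $\epsilon$, positive entries. Given $x_2$, the output $Y_1$ is then a stochastically degraded version of $Y_2$, which proves (3).

Write $p=\Pr\{X_1=1\}$, $r=\Pr\{X_2=1\}$ and $a(p)=I(X_1;Y_1)$. Uniformly over product distributions,

$$A=H(Y_2)-\epsilon(p/2+r),\qquad B=a(p)+h_2(r)+o(1).$$

We need two numerical facts:

$$a(\tfrac12)\le h_2(\tfrac18+2^{-13})-\tfrac12h_2(\tfrac14)<0.14,$$

$$a'(0)=D\big(\mathrm{Bern}(\tfrac14)\,\big\|\,\mathrm{Bern}(2^{-12})\big)\ge3-h_2(\tfrac14)>2.1.$$

Uniform inputs show that $F_1\to1$. Hence every limit point $(p,r)$ of the maximizers in (1) satisfies $H(X_1\oplus X_2)=1$ and $a(p)+h_2(r)\ge1$. The first condition forces $r=1/2$ or $p=1/2$. If $p=1/2$, the second gives $h_2(r)>0.86>h_2(1/4)$, so $r>1/4$. In both cases $p/2+r\ge1/2$. Therefore

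$$F_1\le1-\epsilon/2+o(\epsilon).$$

Now fix $p_0>0$ with $a(p_0)>2.1p_0$. In (9), use $(p,r)=(p_0,\frac12)$ and $(\frac12,0)$, with weights in the ratio $1:2.1p_0$. The average of $a(p)+h_2(r)$ exceeds 1, because $a(p_0)-2.1p_0>0$. The average $c$ of $p/2+r$ is less than $1/2$, because $p_0/2-2.1p_0/4<0$.

At both points $X_1\oplus X_2$ is uniform. Since $\delta_{x_1x_2}=O(\epsilon)$, we have $H(Y_2)=1-O(\epsilon^2)$ there. It follows that

$$\mathcal C_{sum}\ge1-c\epsilon-O(\epsilon^2)>F_1$$

for small $\epsilon$.

## V. Offset Systems under Which the Formula Holds

A constant schedule achieves $F_1$ under every offset system. We now determine when nothing better is possible. Let $\chi_h(t)=e^{2\pi\mathrm i ht/n}$ for $h,t\in\mathbb Z_n$, $n\ge2$.

**Definition 3.** The *bias* of a nonempty set $D\subseteq\mathbb Z_n$ is

$$\sigma(D)=\min_\mu\ \max_{h\ne0}\Big|\sum_{d\in D}\mu(d)\chi_h(d)\Big|,$$

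where $\mu$ ranges over probability distributions on $D$.

**Theorem 3.** *An offset system satisfies $\mathcal C(\mathcal D)=F_1$ for every DMIC with mixed interference if and only if $\liminf_n\sigma(D_n)=0$. If $\sigma(D_n)\ge\sigma>0$ for all large admissible $n$, then on $W(\ell,5,1)$,*

$$\mathcal C(\mathcal D)-F_1\ge\frac{\sigma^3\ell}{384}-2.\tag{19}$$

*Proof.* Norms are taken with respect to the uniform distribution on $\mathbb Z_n$. For real functions $f=\sum_h\hat f_h\chi_h$ and $g=\sum_h\hat g_h\chi_h$, we have

$$\Gamma_{f,g}(d):=\frac1n\sum_tf(t)g(t-d)=\sum_h\hat f_h\overline{\hat g_h}\,\chi_h(d).\tag{20}$$

Suppose first that $\liminf_n\sigma(D_n)=0$. Take the schedule of Lemma 2(ii), and let $\mu$ attain $\sigma(D_n)$. Averaging over $\mu$ and using concavity gives

$$R_1+R_2-\epsilon_n\le\min\{A(P),B(P)\},\qquad P=\sum_d\mu(d)\,\frac1n\sum_t\alpha_t\times\beta_{t-d}.$$

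Apply (20) to $f(t)=\alpha_t(x_1)$ and $g(t)=\beta_t(x_2)$, and average over $\mu$. The term $h=0$ is the product of the marginals of $P$. The remaining terms total at most $\sigma(D_n)\|f\|_2\|g\|_2\le\sigma(D_n)$ in absolute value. So $P$ is entrywise within $\sigma(D_n)$ of a product distribution. Along a subsequence on which $\sigma(D_n)\to0$, uniform continuity of $A$ and $B$ yields $R_1+R_2\le F_1$.

It remains to prove (19), whose right side is positive for large $\ell$. We construct two mode schedules that are positively correlated at every allowed offset.

Write the maximum in Definition 3 as a maximum over the unit ball of $\ell^1$ and apply the minimax theorem. This gives complex numbers $c_h$ with $c_0=0$ and $\sum_h|c_h|\le1$ such that

$$\mathrm{Re}\sum_hc_h\chi_h(d)\ge\sigma\quad\text{for all }d\in D_n.$$

Replacing $c_h$ by $(c_h+\overline{c_{-h}})/2$, we may assume that $c_{-h}=\overline{c_h}$, so the sum is real.

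Choose uniform random signs $\xi_h=\xi_{-h}$, independently for distinct sets $\{h,-h\}$. Define

$$\hat f_h=\xi_h\frac{c_h}{\sqrt{|c_h|}},\qquad\hat g_h=\xi_h\sqrt{|c_h|},$$

with both coefficients zero when $c_h=0$. For every choice of signs, $f$ and $g$ are real, have mean zero and have $L^2$ norm at most 1. By (20), $\Gamma_{f,g}\ge\sigma$ on $D_n$.

Each value $f(t)$ or $g(t)$ is a real linear combination of independent signs with variance at most 2. Its fourth moment is therefore at most 12. Fix signs for which $\|f\|_4^4+\|g\|_4^4\le24$.

Let $K=4/\sigma$. Clip $f$ and $g$ to $[-K,K]$, subtract the resulting means, and call the new functions $\tilde f,\tilde g$. They have mean zero, absolute value at most $2K$, and $L^2$ norm at most 1. Clipping changes a value $v$ by at most $v^2/(4K)$, and centering does not increase an $L^2$ norm. Hence

$$\|f-\tilde f\|_2+\|g-\tilde g\|_2\le\frac{\|f\|_4^2+\|g\|_4^2}{4K}\le\frac{\sqrt{48}}{4K}<\frac\sigma2.$$

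By the Cauchy–Schwarz inequality, $\Gamma_{\tilde f,\tilde g}(d)\ge\sigma/2$ for every $d\in D_n$.

On $W(\ell,5,1)$, use independent uniform words, and in position $t$ take

$$\Pr\{S_1=1\}=\frac13+\frac{\tilde f(t)}{6K},\qquad\Pr\{S_2=1\}=\frac13+\frac{\tilde g(t)}{6K}.$$

Put $\gamma=\sigma/(72K^2)=\sigma^3/1152$. Every $d\in D_n$ then has

$$\langle q_0\rangle_d\ge\tfrac49+\gamma,\qquad\langle q_1\rangle_d\ge\tfrac19+\gamma.$$

By (16), Lemma 2(i) applies with $r_1=(\frac59+2\gamma)\ell$ and $r_2=(\frac49+\gamma)\ell$. Thus $\mathcal C(\mathcal D)\ge(1+3\gamma)\ell$. Together with (18), this proves (19). ∎

The eigenvalue estimates of Alon and Roichman for Cayley graphs [15] now show how many offsets are needed. We include the short arguments for cyclic groups.

**Corollary 1.** *If $|D_n|=O(\log n)$, then $\mathcal C(\mathcal D)>F_1$ for some deterministic DMIC with mixed interference. Conversely, for any positive integers $M_n$ with $M_n/\log n\to\infty$, there is an offset system with $|D_n|\le M_n$ under which $\mathcal C(\mathcal D)=F_1$ for every DMIC with mixed interference.*

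*Proof.* Suppose $|D_n|\le L\log n$, and let $\mu$ attain $\sigma(D_n)$. Put $s=\lfloor\delta\log n\rfloor$. If $\delta=\delta(L)>0$ is small enough, then for large $n$ the convolution power $\mu^{*s}$ is supported on at most

$$\binom{s+|D_n|}{s}\le\big(e(1+2L/\delta)\big)^{\delta\log n}\le\sqrt n$$

points. Parseval's identity gives

$$1+n\,\sigma(D_n)^{2s}\ge n\sum_t\mu^{*s}(t)^2\ge\sqrt n.$$

Hence $\sigma(D_n)\ge n^{-1/(2s)}\ge2^{-1/\delta}$ for large $n$, and (19) applies.

For the converse, draw $M_n$ independent uniform offsets and let $\mu$ be their empirical distribution. By Hoeffding's inequality and a union bound, the probability that $|\sum_d\mu(d)\chi_h(d)|>\eta$ for some $h\ne0$ is at most $4ne^{-M_n\eta^2/4}$. There are therefore sets of at most $M_n$ offsets with bias $O(\sqrt{(\log n)/M_n})\to0$, and Theorem 3 applies. ∎

## VI. Conclusion

For DMICs with mixed interference, formula (1) is the sum capacity under total frame asynchronism with informed receivers. With synchronized frames it can be exceeded, even on binary alphabets. The sharp factor is 9/5 for the formula itself and $2k/(2k-1)$ for its $k$-letter extension, $k\ge2$, so no fixed extension is correct on the whole class. Under a general offset system, the formula holds on the whole class exactly when the bias of the offset sets has limit inferior zero.

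The channels that approach these ratios have growing alphabets and interference at both receivers. We have not determined the largest ratio for binary alphabets, or for channels with no interference at receiver 1. Example 2 shows that both exceed one.
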